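# ON THE SMALLEST POSSIBLE ADVANTAGE OF AIC OVER BIC IN COSINE REGRESSION

Claude

*Autonomous unpublished manuscript*

Kabaila (2002, *Econometric Theory* 18, 913–925) studies nested cosine regressions with independent normal errors. For each large data length $n$ he finds a regression function of infinite order at which the loss of BIC never exceeds that of AIC. We determine how much of this conclusion survives when the function may not change with $n$. We assume that the dimension of the largest model is at least $n^{1/3}$ and is $o(n)$. For every function in Kabaila's class and every $r<2$, the loss of BIC exceeds $r$ times that of AIC with probability tending to one along a set of data lengths of positive upper density. The constant 2 is best possible: for one explicit function the ratio of the losses converges to 2 in probability. Among the functions in the class that are not infinitely differentiable, the corresponding best possible bound is $\frac13(\log n)^{2/3}$. We also find, to first order, the smallest ratio of the losses over classes in which the approximation error lies within a logarithmic factor of a given power. This yields classes of the kind that Kabaila asked for, and the exact width at which the uniform advantage of AIC disappears.

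## 1. INTRODUCTION

Kabaila (2002) compares the losses of AIC and BIC for a class $\mathcal B$ of cosine series with infinitely many nonzero coefficients. Let $\rho_n$ be the loss of BIC divided by the loss of AIC at data length $n$. His Theorem 4.1 gives, for each large $n$, an element of $\mathcal B$ at which $\rho_n\le1$ for all data and $P(\rho_n<\frac12)>0.13$. This element changes with $n$. His paper ends by asking for a broad class on which AIC is the better criterion, and he suggests as a candidate the mechanisms for which the bias of the largest model diverges.

How well can BIC do if a single element of $\mathcal B$ must serve for all large $n$? The efficiency theorem of Shibata (1981) gives $\rho_n\ge1-o_p(1)$. For extensions see Shao (1997) and, for uniform bounds, Kneip (1994). It is also known that BIC can do badly. Yang (2005) shows that consistent criteria miss the minimax rate. In autoregression, Shibata (1980), Ing and Wei (2005), and Ing (2007) compare penalties when the approximation error has a prescribed geometric or power form. The closest of these results to ours are Examples 6–8 of Ing (2007). They show that BIC is inefficient for both forms, whereas diverging penalties of order $o(\log n)$ are efficient for the geometric form. Worst cases and regular examples do not, however, identify the best case for BIC, which might occur for a very irregular coefficient sequence. As far as we know, the best-case constants found below have not been published.

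Section 2 states the model and our assumption that the largest dimension is at least $n^{1/3}$ and is $o(n)$. It also reduces $\rho_n$ to a deterministic quantity. Section 3 shows that the best constant that a fixed element of $\mathcal B$ can offer, in place of Kabaila's 1, is exactly 2. Section 4 treats functions of finite smoothness, which include his candidate class. Section 5 returns to his type of comparison, in which $n$ is fixed first and the mechanism then ranges over a class. For a family of such classes we find the smallest value of $\rho_n$, including its leading constant.

## 2. THE DATA-GENERATING MECHANISMS AND AN APPROXIMATION TO THE RATIO OF THE LOSSES

We observe $Y=F+\varepsilon$. The components of $\varepsilon$ are independent $N(0,\sigma^2)$ variables, and the components of $F$ are $f(2\pi i/n)$, $i=0,\ldots,n-1$, where
$$f(x)=\sum_{k=1}^\infty\frac{\beta_k}{k}\cos((k-1)x).$$
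As in Kabaila (2002), $\mathcal B$ consists of those $\beta\in\ell_2$ with infinitely many nonzero components. We impose no further smoothness.

Let $c_k$ be the vector with components $\cos(2\pi(k-1)i/n)$, and put $N=\lfloor n/2\rfloor$. The vectors $c_1,\ldots,c_N$ are orthogonal, and $\|c_k\|^2=n/2$ for $2\le k\le N$ (Kabaila, 2002, Lemma A.1). Let $P_j$ be the orthogonal projection onto the span of $c_1,\ldots,c_j$. The loss and the residual sum of squares of model $j$ are
$$d(j)=\|P_jY-F\|^2,\qquad S(j)=\|Y-P_jY\|^2.$$
Thus $d(j)$ is Kabaila's $d(\hat\beta(j),\beta)$. Write $\hat j_n$ and $\tilde j_n$ for the smallest minimizers over $1\le j\le K_n$ of
$$AIC(j)=n\log\{S(j)/n\}+2j,\qquad BIC(j)=n\log\{S(j)/n\}+j\log n,$$
respectively. Then $\rho_n=d(\tilde j_n)/d(\hat j_n)$. The distribution of $\rho_n$ depends on $(\beta,\sigma)$ only through $\beta/\sigma$, so we take $\sigma=1$.

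**Assumption A.** $K_n=o(n)$, and $n^{1/3}\le K_n<N$ for all large $n$.

This is compatible with the condition $K_n=o(n^{1/2}/\log n)$ of Kabaila's theorem. The lower bound ensures that the best model is among those fitted. Section 6 shows that the exponent $\frac13$ cannot be reduced.

The approximation error of model $j$ is measured by $b_j=\frac12\sum_{k>j}\beta_k^2/k^2$. Summation by parts gives
$$\sum_{k>j}\beta_k^2=2(j+1)^2b_j+2\sum_{k>j}(2k+1)b_k.\tag{1}$$
Hence the sequences $\{b_j\}$ arising from $\mathcal B$ are exactly the positive nonincreasing sequences with $\sum jb_j<\infty$. Every such sequence is $o(j^{-2})$. We specify examples by giving $\{b_j\}$.

For $t>0$ define
$$Q_t(j)=j+tb_j,\qquad R(t)=\min_{j\ge1}Q_t(j),$$
and let $J(t)$ be the smallest minimizer. Note that $J(t)\le R(t)$. On bounded intervals $R$ is the minimum of finitely many increasing linear functions. So $J$ is a nondecreasing left-continuous step function, and $b_{J(t)}$ is the left derivative of $R$.

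Call $\mathcal K\subset\mathcal B$ *enveloped* if there are positive nonincreasing sequences $\{\underline b_j\}$ and $\{\bar b_j\}$, with $\sum j\bar b_j<\infty$, such that $\underline b_j\le b_j\le\bar b_j$ throughout $\mathcal K$. Every one-point set is enveloped. Uniformly on an enveloped set,
$$R(t)\to\infty\quad\text{and}\quad R(t)=o(t^{1/3})\qquad\text{as }t\to\infty.\tag{2}$$
The first statement holds because $R(t)\ge\min(j,tb_j)$ for every $j$. The second follows on taking $j=\lceil\eta t^{1/3}\rceil$ with $\eta$ small. In particular, $b_{J(t)}\le R(t)/t\to0$, and so $J(t)\to\infty$.

The next lemma says that BIC selects roughly the model that would be best at data length $n/\log n$. Ing (2007, Thm. 3) has a result of this kind for autoregressions, under a condition on the shape of the risk function. No such condition is needed here. The proof is in Appendix A.

**LEMMA 2.1.** *Suppose that Assumption A holds. Fix $\delta>0$ and put $t_n^\pm=e^{\pm\delta}n/\log n$. Uniformly on every enveloped set,*
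$$\rho_n=(1+o_p(1))\frac{Q_n(\tilde j_n)}{R(n)}\qquad\text{and}\qquad P\{J(t_n^-)\le\tilde j_n\le J(t_n^+)\}\to1.$$

If $t\le n$ and $j\le J(t)$, then
$$Q_n(j)=Q_t(j)+(n-t)b_j\ge Q_n(J(t)).\tag{3}$$
Therefore, with probability tending to one uniformly on enveloped sets,
$$e^{-\delta}\,\frac{J(t_n^+)+nb_{J(t_n^+)}}{R(n)}\le\rho_n\le e^{\delta}\,\frac{J(t_n^+)+nb_{J(t_n^-)}}{R(n)}.\tag{4}$$

For lower bounds at a fixed $\beta$ we use a logarithmic scale. Put $g(s)=\log R(e^s)$ and let $g'$ denote its left derivative, so that $g'(s)=e^sb_{J(e^s)}/R(e^s)\in(0,1)$. For $s>1$ define
$$G(s)=\frac{Q_{se^s}(J(e^s))}{R(se^s)}=\{1+(s-1)g'(s)\}\,e^{g(s)-g(s+\log s)}.\tag{5}$$
We say that a statement about $\rho_n$ holds *frequently* if its probability tends to one as $n\to\infty$ through some nonrandom set of positive upper density.

**LEMMA 2.2.** *Suppose that Assumption A holds. Fix $\beta\in\mathcal B$ and $\alpha\ge0$. If $0<r<\limsup_{s\to\infty}s^{-\alpha}G(s)$, then $\rho_n>r(\log n)^\alpha$ frequently.*

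**Proof.** Choose $\delta>0$ and $s_k\to\infty$ with $G(s_k)>e^{4\delta}rs_k^\alpha$. Let $I_k$ be the set of integers between $e^{-2\delta}s_ke^{s_k}$ and $e^{-\delta}s_ke^{s_k}$. The union of the $I_k$ has upper density at least $1-e^{-\delta}$. For large $k$ and $n\in I_k$ we have $t_n^+\le e^{s_k}\le n$, and $\log n\sim s_k$. By Lemma 2.1 and (3), with probability tending to one,
$$\rho_n\ge e^{-\delta}\frac{Q_n(J(e^{s_k}))}{R(n)}\ge e^{-3\delta}G(s_k)>r(\log n)^\alpha.\qquad\blacksquare$$

## 3. A SHARP LOWER BOUND FOR EVERY FIXED DATA-GENERATING MECHANISM

We describe the decay of $\{b_j\}$ by two indices, both in $[0,\infty]$:
$$h=\limsup_{j\to\infty}\frac{\log(1/b_j)}{j},\qquad\omega=\limsup_{j\to\infty}\frac{\log j}{\log\log(1/b_j)}.$$
Put $\psi(h)=h/(1-e^{-h})$, with $\psi(0)=1$ and $\psi(\infty)=\infty$. This function is continuous and strictly increasing. Our main result is the following.

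**THEOREM 3.1.** *Suppose that Assumption A holds.*

*(a) For every $\beta\in\mathcal B$ and every positive $r<1+\max\{\psi(h),\omega\}$, we have $\rho_n>r$ frequently. In particular, this holds for every $\beta\in\mathcal B$ and every positive $r<2$.*

*(b) If $b_j=\exp\{-j/\log(j+2)\}$, then $\rho_n\xrightarrow{p}2$.*

*(c) If $b_j=\exp(-j^{1/\omega})$ with $1<\omega<\infty$, then $\rho_n\xrightarrow{p}1+\omega$. If $b_j=e^{-hj}$ with $0<h<\infty$, then $P(\rho_n>r)\to0$ for every $r>1+\psi(h)$.*

Thus the constant 2 is best possible, and so is each of the two terms in the maximum. The functions in (b) and (c) are infinitely differentiable. No analytic function attains the constant 2, because analyticity implies $h>0$.

Informally, the constant arises as follows. When $R$ grows slowly, the bias of BIC divided by $R(n)$ is close to the slope of $\log R(n)$ against $\log\log n$. To keep $\rho_n$ below a constant less than 2, this slope must stay below a constant less than 1, which forces $R(n)=o(\log n)$. But just before BIC admits a new regressor, its bias is at least about $\log n$.

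**Proof.** By (2), $R(t)=O(t^{1/3})$. Lemma B.1 of Appendix B then shows that either $\limsup G(s)=\infty$ or $G(s)\sim1+sg'(s)$. In view of Lemma 2.2, part (a) follows once we show that
$$\limsup_{s\to\infty}sg'(s)\ge\max\{\psi(h),\omega\}.$$
Let $\Lambda$ be any finite number greater than the left side. Lemma C.1 of Appendix C gives $\psi(h)\le\Lambda$.

For large $j$ we have $1/b_j\ge j$, and hence $R(b_j^{-2})\ge\min(j,1/b_j)=j$. That is,
$$g(2\log(1/b_j))\ge\log j.\tag{6}$$
On the other hand, integration gives $g(s)\le\Lambda\log s+O(1)$. Hence $\omega\le\Lambda$, which proves (a).

Parts (b) and (c) follow by evaluating the two sides of (4). This is done in Appendix D. ■

## 4. DATA-GENERATING MECHANISMS OF FINITE SMOOTHNESS

The class suggested by Kabaila (2002, Sect. 5) is, in our notation,
$$\mathcal C_0=\{\beta\in\mathcal B:\ \|F-P_{K_n}F\|^2\to\infty\}.$$
By (A.1) of Appendix A, $\beta\in\mathcal C_0$ if and only if $nb_{K_n}\to\infty$. At every element of this class the advantage of AIC is unbounded, and its least possible size can be found exactly.

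**THEOREM 4.1.** *Suppose that Assumption A holds. Let $p\ge2$ and $a=1/(p+1)$.*

*(a) Suppose that $\beta\in\mathcal B$, that $b_j=O(j^{-p})$, and that $f$ is not infinitely differentiable. Then $\rho_n>r(\log n)^{1-a}$ frequently, for every positive $r<a$. In particular, $\rho_n>r(\log n)^{2/3}$ frequently, for every $\beta\in\mathcal C_0$ and every positive $r<\frac13$.*

*(b) If $b_j=j^{-p}\{\log(j+1)\}^{-2}$, then the hypotheses of (a) hold and $\rho_n/(\log n)^{1-a}\xrightarrow{p}a$. This example belongs to $\mathcal C_0$ when $p=2$ and $K_n=o(n^{1/2}/\log n)$.*

**Proof.** Taking $j=\lceil t^a\rceil$ shows that $R(t)=O(t^a)$. Because $f$ is not infinitely differentiable, there is a $q>0$ such that $b_j\ge j^{-q}$ for infinitely many $j$. By (6), $\limsup g(s)/s\ge1/(2q)$, so $g'(s)$ does not tend to zero. Lemma B.1 therefore gives $\limsup s^{a-1}G(s)\ge a$, and Lemma 2.2 gives the first assertion.

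Every element of $\mathcal B$ has $b_j=O(j^{-2})$. If $\beta\in\mathcal C_0$, then $b_{K_n}\ge1/n\ge K_n^{-3}$ for large $n$, so $f$ is not infinitely differentiable. This proves the second assertion.

The sequence in (b) satisfies $\sum jb_j<\infty$ and the hypotheses of (a). The limit is computed in Appendix D. For $p=2$ we have $nb_{K_n}\ge n/(K_n\log n)^2$, which diverges under the stated condition. ■

The word "frequently" cannot be replaced by "for all large $n$," whatever attainable lower bound is imposed on the approximation errors. The following result is proved in Appendix E.

**PROPOSITION 4.2.** *Suppose that Assumption A holds. For every $\beta\in\mathcal B$ there is a $\beta^*\in\mathcal B$, with $|\beta_k^*|\ge|\beta_k|$ for all $k$, at which $\rho_n\xrightarrow{p}1$ along a subsequence.*

If $\beta\in\mathcal C_0$, then $\beta^*\in\mathcal C_0$ too. To obtain an advantage at every large $n$, we therefore bound $b_j$ from both sides.

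## 5. A COMPARISON UNIFORM OVER A CLASS OF DATA-GENERATING MECHANISMS

Fix $p>2$ and positive constants $\gamma$, $A_1$, $A_2$. Fix an integer $j_0\ge2$ with $A_1(\log j_0)^{-\gamma}\le A_2$. Put $L(x)=A_1x^{-p}(\log x)^{-\gamma}$, and define
$$\mathcal C=\{\beta\in\mathcal B:\ b_j\le A_2j^{-p}\text{ for all }j\ge1,\ \ b_j\ge L(j)\text{ for all }j\ge j_0\}.$$
Two-sided conditions of this sort are used, under the name of self-similarity, in the theory of adaptive confidence sets (see Giné and Nickl, 2010). Only tail sums are restricted, so the individual coefficients may be irregular and most of them may vanish. The exponent $\gamma$ measures the width of the class. With $a=1/(p+1)$, put
$$w_n=\frac{A_1}{A_2}\,a^{1-\gamma}(1-a)^p(\log n)^{1-a-\gamma},\qquad r_n=\max(1,w_n).$$

**THEOREM 5.1.** *Suppose that Assumption A holds. For every $\eta>0$, as $n\to\infty$,*
$$\inf_{\beta\in\mathcal C}P\{\rho_n>(1-\eta)r_n\}\to1\qquad\text{and}\qquad\sup_{\beta\in\mathcal C}P\{\rho_n<(1+\eta)r_n\}\to1.$$

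When $\gamma<p/(p+1)$, AIC is therefore better than BIC by a diverging factor, at every large $n$ and uniformly over $\mathcal C$. Such a class meets both of Kabaila's requirements under his own type of comparison. When $\gamma>p/(p+1)$, no fixed factor greater than one is guaranteed. When $\gamma=p/(p+1)$, the sequence $w_n$ is constant, and such a factor is guaranteed if and only if this constant exceeds one.

**Proof.** The class $\mathcal C$ is enveloped, so (4) holds uniformly on it. Define
$$U(t)=\min_{x>0}(x+tA_2x^{-p})=a^{-a}(1-a)^{a-1}(A_2t)^a.$$
Using $ap=1-a$ and $\log U(n/\log n)\sim a\log n$, we find that
$$\frac{nL(U(n/\log n))}{U(n)}\sim w_n.\tag{7}$$

Throughout $\mathcal C$ we have $J(t)\le R(t)\le U(t)+1$. Because $\{b_j\}$ is nonincreasing, it follows that $b_{J(t)}\ge L(U(t)+1)$ for large $t$. The numerator on the left of (4) is also at least $R(n)$. So the left side of (4) is at least
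$$e^{-\delta}\max\left\{1,\frac{nL(U(t_n^+)+1)}{U(n)+1}\right\}.$$
By (7), the second entry of this maximum is asymptotic to $e^{-ap\delta}w_n$. Taking $\delta$ small proves the first assertion.

For the second assertion, put $m=\lfloor e^{-\delta}U(n/\log n)\rfloor$ and define
$$b_j=A_2j^{-p}\quad(j<m),\qquad b_j=\min\{L(m),A_2j^{-p}\}\quad(j\ge m).$$
For large $n$ this specifies an element of $\mathcal C$, and $b_m=L(m)$. If $b_j=A_2j^{-p}$, then $Q_t(j)\ge U(t)$. Otherwise $j\ge m$ and $Q_t(j)=Q_t(m)+j-m$. Hence $R(t)\ge\min\{U(t),Q_t(m)\}$, and $J(t)=m$ whenever $Q_t(m)<U(t)$.

Because $\gamma>0$, we have $t_n^\pm L(m)=o(U(n/\log n))$. Also $U(t_n^\pm)\ge e^{-a\delta}U(n/\log n)$, and $a<1$. Thus $J(t_n^\pm)=m$ for large $n$, and the right side of (4) is at most
$$e^\delta\max\left\{1,\frac{m+nL(m)}{U(n)}\right\}.$$
Here $m/U(n)\to0$ and, by (7), $nL(m)/U(n)\sim e^{p\delta}w_n$. Taking $\delta$ small completes the proof. ■

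## 6. DISCUSSION

The order of the quantifiers in Kabaila's theorem has an exact price. If the mechanism may depend on $n$, the loss of BIC can be held at or below that of AIC. If it may not, the best factor that can be maintained for all large $n$ is 2. Theorems 3.1 and 4.1 are pointwise results and remain subject to his warning about such results, whereas Theorem 5.1 is uniform. All three are first-order statements, and they do not say which loss is the smaller when $\rho_n$ is close to one.

The exponent $\frac13$ in Assumption A cannot be reduced. Suppose that $K_n\to\infty$ and $K_n=O(n^\kappa)$ with $0<\kappa<\frac13$. Take $b_j=j^{-p}$ with $2<p<1/\kappa-1$. For large $n$ and all $j<K_n$,
$$n(b_j-b_{K_n})\ge np(K_n-j)K_n^{-p-1}\ge e(K_n-j)\log n.$$
The last step of Appendix A, with $m=K_n$ and $\delta=1$, then gives $P(\tilde j_n=K_n)\to1$. Because $\tilde j_n\le\hat j_n$ when $\log n>2$ (Kabaila, 2002, Lemma D.1), we obtain $P(\rho_n=1)\to1$.

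We have treated only nested cosine models with normal errors. Lemmas B.1 and C.1, however, concern the sequence $\{b_j\}$ alone. It would be of interest to establish a counterpart of Lemma 2.1 for the autoregressions of Shibata (1980), and so to decide whether the same constants hold there.

## APPENDIX A

Here we prove Lemma 2.1. All remainder terms are uniform in $1\le j\le K_n$ and over the enveloped set. By (2), $J(t)\le R(n)\le K_n$ for all $t\le n$ once $n$ is large.

*The biases.* Write $F=F_1+F_2$, where $F_1=\sum_{k\le N}k^{-1}\beta_kc_k$. By the Cauchy–Schwarz inequality and (1),
$$\|F_2\|\le\sqrt n\sum_{k>N}\frac{|\beta_k|}k\le\Big(\frac nN\sum_{k>N}\beta_k^2\Big)^{1/2}\to0.$$
For $i<j$, orthogonality gives $\|(P_j-P_i)F_1\|^2=n(b_i-b_j)$ and $\|(I-P_j)F_1\|^2=n(b_j-b_N)$. Because $nb_N\to0$,
$$\|(P_j-P_i)F\|=\sqrt{n(b_i-b_j)}+o(1),\qquad\|(I-P_j)F\|=\sqrt{nb_j}+o(1).\tag{A.1}$$
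In particular, $v_j=\|(I-P_j)F\|^2$ satisfies $v_j=nb_j+o(1)Q_n(j)$.

*The losses and the choice made by AIC.* This step follows the argument of Shibata (1981). We have
$$d(j)=v_j+\|P_j\varepsilon\|^2,\qquad S(j)=\|\varepsilon\|^2-\|P_j\varepsilon\|^2+v_j+2\varepsilon'(I-P_j)F.$$
The variables $\|P_j\varepsilon\|^2$ are partial sums of independent $\chi_1^2$ variables $W_1,W_2,\ldots$. The variables $\varepsilon'(I-P_j)F$ have the joint distribution of the $B(v_j)$, where $B$ is a standard Brownian motion. For each $\eta>0$, the strong law shows that
$$\sup_{j\ge1}\{|W_1+\cdots+W_j-j|-\eta j\}\quad\text{and}\quad\sup_{v\ge0}\{|B(v)|-\eta v\}$$
are almost surely finite. Their distributions involve neither $n$ nor $\beta$. Because $Q_n(j)\ge R(n)\to\infty$, it follows that
$$d(j)=(1+o_p(1))Q_n(j),\qquad S(j)=\|\varepsilon\|^2-j+nb_j+o_p(1)Q_n(j).\tag{A.2}$$
As $K_n=o(n)$ and $Q_n(j)/n$ is bounded,
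$$S(j)/n=1+b_j+o_p(1).\tag{A.3}$$

Now $jb_j\le(K_n/n)Q_n(j)$, so (A.3) gives $(e^{2j/n}-1)S(j)=2j+o_p(1)Q_n(j)$. Hence
$$e^{2j/n}S(j)=\|\varepsilon\|^2+(1+o_p(1))Q_n(j).$$
The left side is minimized at $\hat j_n$, and $J(n)\le K_n$. Therefore $Q_n(\hat j_n)=(1+o_p(1))R(n)$. Together with (A.2), this proves the first assertion of the lemma.

*The upper bound for $\tilde j_n$.* For nonrandom $m$, the strong law gives
$$\max_{j\ne m}\frac{\|(P_j-P_m)\varepsilon\|^2}{|j-m|}=O_p(1),$$
uniformly in $m$. Also $|S(j)-S(m)|=\|(P_j-P_m)Y\|^2$. So (A.1) and the triangle inequality give, uniformly in $j\ne m$,
$$\left\{\frac{|S(j)-S(m)|}{|j-m|}\right\}^{1/2}=\left\{\frac{n|b_j-b_m|}{|j-m|}\right\}^{1/2}+O_p(1).\tag{A.4}$$

Take $m=J(t_n^+)$. For $j>m$, the definition of $m$ gives $n(b_m-b_j)\le e^{-\delta}(j-m)\log n$. By (A.3) and (A.4),
$$n\log\frac{S(m)}{S(j)}\le\frac{S(m)-S(j)}{S(j)/n}\le(e^{-\delta}+o_p(1))(j-m)\log n.$$
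With probability tending to one, therefore, $BIC(j)>BIC(m)$ for all $j>m$.

*The lower bound for $\tilde j_n$.* Take $m=J(t_n^-)$. Then $b_m\to0$ and $m\log n/n\to0$. For $j<m$ we have $n(b_j-b_m)\ge e^\delta(m-j)\log n$. By (A.3) and (A.4),
$$n\log\frac{S(j)}{S(m)}\ge n\log\left\{1+(e^\delta+o_p(1))\frac{(m-j)\log n}n\right\}=(e^\delta+o_p(1))(m-j)\log n.$$
With probability tending to one, therefore, $BIC(j)>BIC(m)$ for all $j<m$. ■

## APPENDIX B

The exponential factor in (5) could conceivably keep $G$ small even where $g'$ is large. The next lemma limits this effect. Its proof uses a maximization device of the kind associated with Pólya peaks (see Drasin and Shea, 1972).

**LEMMA B.1.** *Fix $\beta\in\mathcal B$. Suppose that $R(t)=O(t^a)$, where $0<a<1$, and that $\limsup_{s\to\infty}s^{a-1}G(s)<a$. Then $g'(s)\to0$ and $G(s)\sim1+sg'(s)$ as $s\to\infty$.*

**Proof.** Choose $a_0\in(0,a)$ and $s_0>1$ such that $G(s)\le a_0s^{1-a}$ for $s\ge s_0$. The function $\phi(s)=g(s)-as$ is continuous and bounded above on $[s_0,\infty)$. Because $1+(s-1)g'(s)\ge sg'(s)$, equation (5) gives
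$$g'(s)\le a_0\exp\{\phi(s+\log s)-\phi(s)\}\qquad(s\ge s_0).\tag{B.1}$$

We first show that $\phi$ is nonincreasing on $[s_0,\infty)$. Suppose instead that $\phi(s_1)<\phi(s_2)$, where $s_0\le s_1<s_2$. Choose $\eta>0$ so small that $a_0e^\eta<a$ and that $\phi(s)-\eta\log s$ is larger at $s_2$ than at $s_1$. This function tends to $-\infty$, so its maximum over $[s_1,\infty)$ is attained at some $s_*>s_1$. Its left derivative there is nonnegative, and hence $g'(s_*)\ge a$. Maximality also gives
$$\phi(s_*+\log s_*)-\phi(s_*)\le\eta\log\Big(1+\frac{\log s_*}{s_*}\Big)\le\eta.$$
Now (B.1) yields $a\le a_0e^\eta$, a contradiction.

Because $\phi$ is nonincreasing, (B.1) gives $g'\le a_0$ on $[s_0,\infty)$. Thus $\phi(s+\log s)-\phi(s)\le(a_0-a)\log s$. A second use of (B.1) gives $g'(s)\le s^{a_0-a}\to0$. Consequently
$$0\le g(s+\log s)-g(s)\le s^{a_0-a}\log s\to0,$$
and the result follows from (5). ■

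## APPENDIX C

The next lemma rests on the fact that model dimensions are integers.

**LEMMA C.1.** *Fix $\beta\in\mathcal B$. If $\limsup_{s\to\infty}sg'(s)<\Lambda<\infty$, then $\psi(h)\le\Lambda$.*

**Proof.** The function $J$ has infinitely many jump points $\tau_1<\tau_2<\cdots$, and $\tau_k\to\infty$. Define
$$J_k=J(\tau_k),\quad m_k=J_{k+1}-J_k,\quad T_k=\tau_kb_{J_k},\quad u_k=\log(1/b_{J_k}),\quad h_k=u_k/J_k.$$
Both $J_k$ and $J_{k+1}$ minimize $Q_{\tau_k}$. Hence
$$\frac{b_{J_{k+1}}}{b_{J_k}}=1-\frac{m_k}{T_k}.\tag{C.1}$$
The left side is positive, so $T_k>m_k\ge1$. In particular, $u_k<\log\tau_k$.

We have $g'(\log\tau_k)=T_k/(J_k+T_k)$. The hypothesis therefore implies that $T_k/J_k\to0$ and that $T_k\log\tau_k<\Lambda J_k$ for large $k$. Thus there is a $k_0$ such that
$$0<h_k<\Lambda/T_k<\Lambda\qquad(k\ge k_0).\tag{C.2}$$

Put $\xi(x)=-x^{-1}\log(1-x/\Lambda)$, which is increasing on $(0,\Lambda)$. For $k\ge k_0$, equation (C.1), Bernoulli's inequality, and (C.2) give
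$$u_{k+1}-u_k=-\log\Big(1-\frac{m_k}{T_k}\Big)\ge-m_k\log\Big(1-\frac1{T_k}\Big)\ge m_kh_k\xi(h_k).$$
Adding $u_k=J_kh_k$ and dividing by $J_{k+1}$, we obtain
$$h_{k+1}\ge h_k\Big\{1+(\xi(h_k)-1)\frac{m_k}{J_{k+1}}\Big\}.\tag{C.3}$$
Note that $\sum m_k/J_{k+1}=\infty$, because $\prod(1-m_k/J_{k+1})=\prod(J_k/J_{k+1})=0$.

Suppose that $\xi(h_l)=1+\eta>1$ for some $l\ge k_0$. By induction from (C.3), for all $k\ge l$ we have $h_k\ge h_l$ and $h_{k+1}\ge h_k(1+\eta m_k/J_{k+1})$. Then $h_k\to\infty$, contrary to (C.2). Hence $\xi(h_k)\le1$ for all $k\ge k_0$. This inequality is equivalent to $\psi(h_k)\le\Lambda$.

Finally, if $J_k<j\le J_{k+1}$, then $j^{-1}\log(1/b_j)\le h_{k+1}J_{k+1}/J_k$. Also $J_{k+1}/J_k<1+T_k/J_k\to1$. Therefore $h\le\limsup h_k$, and so $\psi(h)\le\Lambda$. ■

## APPENDIX D

Here we evaluate (4) for the examples in Theorems 3.1 and 4.1. Put $\Delta_j=\log(b_j/b_{j+1})$ and write $J=J(t)$. For large $t$, the inequalities $Q_t(J)\le Q_t(J\pm1)$ give
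$$\frac1{e^{\Delta_{J-1}}-1}\le tb_J\le\frac1{1-e^{-\Delta_J}}.\tag{D.1}$$
We also use the identity $n=e^{\mp\delta}t_n^\pm\log n$.

*Subgeometric decay.* Let $b_j=e^{-u(j)}$, where either $u(j)=j^{1/\omega}$ with $\omega>1$, or $u(j)=j/\log(j+2)$ and $\omega=1$. In both cases $\Delta_j\sim u(j)/(\omega j)\to0$. By (D.1), $tb_J\sim\omega J/u(J)$. Taking logarithms gives $\log t=u(J)+O(\log J)\sim u(J)$. Hence
$$tb_J\sim\frac{\omega J}{\log t},\qquad R(t)\sim J.$$
Moreover, $J\sim(\log t)^\omega$ in the first case, and $J\sim\log t\,\log\log t$ in the second. It follows that
$$J(t_n^\pm)\sim R(n),\qquad nb_{J(t_n^\pm)}\sim e^{\mp\delta}\omega R(n).$$
As $\delta$ is arbitrary, (4) gives $\rho_n\xrightarrow{p}1+\omega$. This proves Theorem 3.1(b) and the first part of Theorem 3.1(c).

*Geometric decay.* Let $b_j=e^{-hj}$. By (D.1), $tb_J$ is bounded away from zero and is at most $1/(1-e^{-h})$. Thus $J(t)\sim R(t)\sim h^{-1}\log t$. The upper limit of the right side of (4) is then at most $e^\delta\{1+e^\delta\psi(h)\}$. This proves the second part of Theorem 3.1(c).

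*Power decay.* Let $b_j=j^{-p}\{\log(j+1)\}^{-2}$. Then $\Delta_j\sim p/j$, so $tb_J\sim J/p$ and $J^{p+1}(\log J)^2\sim pt$. Hence $tb_J\sim aR(t)$, and $R(t)$ is asymptotic to a constant multiple of $t^a(\log t)^{-2a}$. Therefore
$$\frac{J(t_n^+)}{R(n)}\to0,\qquad\frac{nb_{J(t_n^\pm)}}{R(n)}\sim e^{\mp(1-a)\delta}\,a(\log n)^{1-a}.$$
Now (4) gives the limit in Theorem 4.1(b). ■

## APPENDIX E

Here we prove Proposition 4.2. Because $\sum jb_j<\infty$, we have $\liminf j^2b_j\log j=0$. Choose integers $m_k$ such that
$$m_1\ge2,\qquad m_{k+1}\ge m_k^2,\qquad m_k^2b_{m_k}\log m_k\le k^{-3}.$$
Obtain $\beta^*$ from $\beta$ by increasing the square of component $m_k$ by $2k^{-2}$, for every $k$. Then $\beta^*\in\mathcal B$, and its approximation errors are
$$b_j^*=b_j+\sum_{k:\,m_k>j}(km_k)^{-2}.$$
In the rest of the proof, $Q$, $R$, and $J$ refer to $\beta^*$.

Take $\delta=1$, and choose $n=n_k$ so that $n/\log n\sim6k^2m_k^3$. Because $m_k\ge2^k$, we have $\log n=O(\log m_k)$. Also
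$$b^*_{m_k}\le\frac1{k^3m_k^2\log m_k}+\frac1{m_k^4}.$$
Hence $nb^*_{m_k}=o(m_k)$ and $Q_n(m_k)\sim m_k$.

For large $k$ we have $t_n^-\ge2k^2m_k^3$. So $Q_t(j)\ge2m_k$ whenever $j<m_k$ and $t\ge t_n^-$. It follows that
$$m_k\le J(t)\le R(t)\le(1+o(1))m_k\qquad(t_n^-\le t\le n).$$
By Lemma 2.1, with probability tending to one, $m_k\le\tilde j_n\le(1+o(1))m_k$. On this event,
$$R(n)\le Q_n(\tilde j_n)\le(1+o(1))m_k\le(1+o(1))R(n).$$
The first assertion of Lemma 2.1 now gives $\rho_{n_k}\xrightarrow{p}1$. ■
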